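# The optimal quantization rate of multistage stochastic linear problems with random costs and right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage stochastic linear problem has an exact quantization, valid at all states, when only its costs are continuously distributed. In general it has none when its right-hand sides are. We determine the best possible rate of approximation in this second case, up to logarithms.

Assume that the constraint matrices take finitely many values, the costs are integrable, the feasible sets are bounded, and recourse is relatively complete. If $d\ge2$ state variables enter a stage, then $N$ weighted scenarios reproduce its expected cost-to-go function uniformly with error $O(N^{-1/2-2/d}\log^{d+5}N)$. The exponent does not depend on the dimension of the noise, and no regularity of its law is needed. Conversely, we construct a three-stage problem, with $d$ state variables entering the second stage and $d+1$ leaving it, for which every $N$-point quantization of that stage has error $\Omega(N^{-1/2-2/d}\log^{-2}N)$. For $d\ge5$, this rules out a general uniform error of the quasi-Monte Carlo order $1/N$.

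The upper bound rests on a substitute for the chamber complex: whatever the laws, the Hessians of the cost-to-go functions lie in a polyhedral cone determined by the matrices.

## 1 Introduction

### 1.1 Multistage stochastic linear programming

Consider the multistage stochastic linear problem (MSLP)

$$
\min\ \mathbb E\Big[\sum_{t=1}^T \boldsymbol c_t^\top \boldsymbol x_t\Big]
\quad\text{s.t.}\quad
\boldsymbol A_t\boldsymbol x_t+\boldsymbol B_t\boldsymbol x_{t-1}\le \boldsymbol b_t,\qquad
\sigma(\boldsymbol x_t)\subset\sigma(\boldsymbol\xi_1,\dots,\boldsymbol\xi_t),
$$

where $x_0$ is given and $\boldsymbol x_t\in\mathbb R^{n_t}$. The noise $\boldsymbol\xi_t=(\boldsymbol c_t,\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$ has support $\Xi_t$. The first stage is deterministic. The stages are independent, except in Section 5.2.

For $\xi=(c,A,B,b)$, let $P_t(x,\xi):=\{y\mid Ay+Bx\le b\}$. The cost-to-go functions are given by $V_{T+1}\equiv0$ and

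$$
\hat V_t(x,\xi):=\min_{y\in P_t(x,\xi)}c^\top y+V_{t+1}(y),\qquad
V_t(x):=\mathbb E\big[\hat V_t(x,\boldsymbol\xi_t)\big].
$$

**Assumption A.** There are $L,\rho>0$ such that, for every $t$:

1. $(\boldsymbol A_t,\boldsymbol B_t)$ takes its values in a finite set $\mathcal M_t$.
2. $\mathbb E|\boldsymbol c_t|\le L$.
3. There is a set $X_t$, contained in a ball of radius $\rho$, with $\emptyset\ne P_t(x,\xi)\subset X_t$ for all $x\in X_{t-1}$ and $\xi\in\Xi_t$. Here $X_0=\{x_0\}$.

The joint law of $\boldsymbol\xi_t$ is otherwise arbitrary. The *state dimension* $d_t$ of stage $t$ is the dimension of the space spanned by the rows of the matrices $B$ occurring in $\mathcal M_t$. We raise it to $2$ if it is smaller. Decision variables that are not passed on to the next stage do not count in it.

### 1.2 The quantization problem

**Definition.** A *quantization* replaces each $\boldsymbol\xi_t$, $t\ge2$, by a finitely supported $\check{\boldsymbol\xi}_t$ with values in the affine hull of $\Xi_t$. If $\check V_t$ are the resulting cost-to-go functions, its *uniform error* is

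$$
\mathrm{err}:=\max_{2\le t\le T}\ \sup_{x\in X_{t-1}}|V_t(x)-\check V_t(x)|.
$$

This error bounds the error on the optimal value. It also controls policies: using $\check V_{t+1}$ in place of $V_{t+1}$ gives a feasible decision for every realization of the true noise, and loses at most $2\,\mathrm{err}$ per stage.

Forcier, Gaubert and Leclère [4] proved that $\mathrm{err}=0$ is attainable for arbitrary integrable costs when $(\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$ is finitely supported. In that case $V_t$ is affine on the cells of a chamber complex that does not depend on the law of the costs. They also observed that both statements fail for a continuous right-hand side, since $x\mapsto\mathbb E\max(x,\boldsymbol u)$ is not polyhedral when $\boldsymbol u$ is uniform on $[0,1]$. This excludes continuous demands and inflows, and leaves two questions.

1. Which distribution-independent structure survives when the right-hand sides are continuous?
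2. How many scenarios per stage are then needed for a uniform error $\varepsilon$?

### 1.3 Contribution

Theorem 7 answers the first question. The Hessians of the cost-to-go functions are nonnegative combinations of finitely many rank-one matrices $aa^\top$, and the vectors $a$ depend only on the constraint matrices. The next two theorems answer the second.

**Theorem 1 (Upper bound).** *Under Assumption A, for all integers $N_2,\dots,N_T\ge2$, there is a quantization in which $\check{\boldsymbol\xi}_t$ has at most $N_t$ atoms, all in $\Xi_t$, and*

$$
\mathrm{err}\le C\,L\rho\sum_{t=2}^T N_t^{-\frac12-\frac2{d_t}}(\log N_t)^{d_t+5}. \tag{1}
$$

*The constant $C$ depends only on $\mathcal M_2,\dots,\mathcal M_T$.*

**Theorem 2 (Lower bound).** *Let $d\ge2$ and $k\ge0$ be integers. There are $c_0>0$ and a three-stage problem satisfying Assumption A, with $d_2=d$ and $d_3=d+1$, that has the following properties.*

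- *Its costs and matrices are deterministic. Its right-hand sides are affine in independent real random variables, each with a positive $C^k$ density on a compact interval.*
- *For every $N\ge2$, every quantization with at most $N$ atoms at stage 2, and any number at stage 3, satisfies*

$$
\mathrm{err}\ge c_0\,N^{-\frac12-\frac{k+2}{d}}(\log N)^{-2}.
$$

Take $k=0$. Up to logarithms, $\varepsilon^{-2d/(d+4)}$ scenarios suffice at any stage of state dimension $d\ge2$, and some problems require that many. For general $k$, Theorem 2 shows that no fixed finite smoothness of the densities improves the Monte Carlo exponent $1/2$ by an amount independent of $d$.

Theorem 13 extends the upper bound to dependent noises with bounded conditional first moments of the costs, with no continuity assumption on the transition kernels.

These results concern the size of the best quantization. The cones and the constant $C$ are independent of the laws, but the atoms chosen at stage $t$ depend on the laws of stages $t,\dots,T$. The constant $C$ may grow very quickly with the horizon.

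### 1.4 Comparison with earlier work

With $N$ points per stage, sampling gives the order $N^{-1/2}$, up to logarithms [13]. Quantization in a transport distance gives $N^{-1/m}$, where $m$ is the dimension of the noise [12]. For two-stage problems, Henrion and Römisch [7] posed scenario generation as best uniform approximation of the expected recourse function. Heitsch, Leövey and Römisch [5] explained why quasi-Monte Carlo rules can approach the order $1/N$ on two-stage problems of low effective dimension. By Theorem 2, no such order holds uniformly in the state for general three-stage problems with $d\ge5$.

The closest results concern zonoids, which correspond to the recourse function $|\boldsymbol\theta^\top x|$. For $\boldsymbol\theta$ uniform on the sphere of $\mathbb R^d$, Bourgain, Lindenstrauss and Milman [2] proved a lower bound of order $N^{-1/2-3/(2d-2)}$. Matoušek [10] and Siegel [14] matched it for all zonoids. For $d\ge5$ this order is worse than (1), so the finite support of $\boldsymbol B_t$ cannot be dropped from Theorem 1.

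| Continuously distributed data | Worst-case uniform error with $N$ atoms |
|---|---|
| $\boldsymbol c$ | $0$ for large $N$ [4] |
| $\boldsymbol b$, or $(\boldsymbol c,\boldsymbol b)$ | $N^{-1/2-2/d}$ up to logarithms (this paper) |
| $\boldsymbol B$ | at least of order $N^{-1/2-3/(2d-2)}$ [2] |

Our removal of atoms by partial colouring follows [10, 14]. Finite sets of directions that do not depend on the number of scenarios appear in the test sets of Hemmecke and Schultz [6] and of Aschenbrenner and Hemmecke [1]. The preservation of $L^\natural$-convexity in inventory models [15] is a known case of an invariant Hessian cone, with directions $e_i$ and $e_i-e_j$. The decomposition in Section 4.2 is a redundant version of the one underlying sparse grids [3]. The lower bound uses the Cassels–Montgomery positivity argument [11].

The main new ingredient is Proposition 10, which combines the Hessian cone with a Monge–Ampère estimate. The second is the construction of Section 2.

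### 1.5 Structure of the paper and notation

Section 2 gives the counterexample proving Theorem 2. Section 3 introduces the Hessian cones. Section 4 quantizes one stage, and Section 5 the whole problem.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\preceq$ for the semidefinite order, and $s_+=\max(s,0)$. The Fourier transform is $\mathcal Fh(\omega)=\int h(z)e^{-\mathrm i\omega^\top z}dz$. In estimates, $C$ and $c$ are positive constants that may change from line to line.

## 2 A three-stage counterexample

One minimization can compose a rough function of one variable with $|z|^2$. The result oscillates in all directions, which makes its translates hard to integrate simultaneously. Constants in this section depend only on $d$ and $k$.

### 2.1 Radial cost-to-go functions

**Lemma 3.** *Let $Z\ge7$, and let $r\in C^{k+2}(\mathbb R)$ have support in $(0,dZ^2)$ and satisfy $|r''|\le1/2$. There is a three-stage problem of the form described in Theorem 2, with $X_1=[1-Z,Z-1]^d$ and second-stage noise $\boldsymbol u$ uniform on $[-1,1]^d$, such that*

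$$
\hat V_2(x,u)=\pi(x+u)-\frac{r(|x+u|^2)}{dZ^2}\qquad\text{if }\|x+u\|_\infty\le Z,
$$

*and $\hat V_2(x,u)=+\infty$ otherwise. Here $\pi$ is a polynomial of degree 4.*

*Proof.* Put $S=Z+1$ and $g(s)=(s^2/2+r(s))/(dZ^2)$. The function $g$ is strongly convex, and $g'$ maps $[0,dZ^2]$ onto $[0,1]$. Its conjugate $\psi$ is $C^{k+2}$, with $\psi''\ge\frac23dZ^2>4dS$. Hence

$$
h(y):=\psi''(y)-2d(2S-y)
$$

is positive and $C^k$ on $[0,1]$. Let $\kappa=\int_0^1h$.

Take independent variables $\boldsymbol w_0$, with density $h/\kappa$ on $[0,1]$, and $\boldsymbol w_i^\pm$ for $1\le i\le d$, with density $(2S-s)/(4S^2)$ on $[-S,S]$. The stages are as follows.

1. Choose $x\in X_1$, at no cost.
2. Choose $(z,y)\in X_2:=[-Z,Z]^d\times[0,1]$ with $z=x+\boldsymbol u$, at cost $-\alpha y$. The number $\alpha$ is fixed below.
3. Choose $\theta_0,\theta_i^\pm\in[0,2S]$ with $\theta_0\ge y-\boldsymbol w_0$ and $\theta_i^\pm\ge y\pm z_i-\boldsymbol w_i^\pm$, at cost $\kappa\theta_0+4S^2\sum_i(\theta_i^++\theta_i^-)$.

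Assumption A holds, with $d_2=d$ and $d_3=d+1$.

On $[-S,S]$, the function $\varphi(s)=\mathbb E(s-\boldsymbol w_1^+)_+$ is a cubic polynomial with $\varphi''(s)=(2S-s)/(4S^2)$. Thus $\varphi(y+z_i)+\varphi(y-z_i)=2\varphi(y)+\varphi''(y)z_i^2$, and on $X_2$

$$
V_3(z,y)=(2S-y)|z|^2+\big[8dS^2\varphi(y)+\kappa\,\mathbb E(y-\boldsymbol w_0)_+\big].
$$

The bracket has second derivative $2d(2S-y)+h(y)=\psi''(y)$. It therefore equals $\psi(y)+\alpha y+\alpha'$ for some constants $\alpha,\alpha'$, and this defines $\alpha$. For $z=x+u\in[-Z,Z]^d$ we obtain

$$
\hat V_2(x,u)=\alpha'+2S|z|^2-\max_{0\le y\le1}\big(y|z|^2-\psi(y)\big)=\alpha'+2S|z|^2-g(|z|^2),
$$

because the unconstrained maximizer $g'(|z|^2)$ lies in $[0,1]$. ∎

### 2.2 A profile that contains all large frequencies

Set $\beta_j:=j^{-2}\,2^{-(k+2+d/2)j}$ for $j\ge1$.

**Lemma 4.** *There are finitely many real functions $R_l(z)=r_l(|z|^2)$ on $\mathbb R^d$, with $r_l\in C^{k+2}(\mathbb R)$ compactly supported in $(0,\infty)$, such that:*

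1. *the sets $\operatorname{supp}R_l+\sqrt d\,\mathbb B$ are pairwise disjoint and do not meet $\mathbb B$;*
2. *$\sum_l|\mathcal FR_l(\omega)|^2\ge c\beta_j^2$ whenever $j\ge1$ and $2^j\le|\omega|\le2^{j+1}$.*

*Proof.* Fix a real, smooth, radial function $\chi$, equal to $1$ for $1\le|z|\le2$ and supported in $\{1/2\le|z|\le3\}$. For $\lambda\ge1$, define $\chi_\lambda$ by $\mathcal F\chi_\lambda(\omega)=e^{-\mathrm i|\omega|^2/(4\lambda)}\mathcal F\chi(\omega)$. Completing the square and using the Fresnel integral gives

$$
\int\chi(z)\,e^{\mathrm i(\lambda|z|^2-\pi d/4)}e^{-\mathrm i\omega^\top z}\,dz
=\Big(\frac\pi\lambda\Big)^{d/2}e^{-\mathrm i|\omega|^2/(4\lambda)}\,\chi_\lambda\Big(\frac\omega{2\lambda}\Big). \tag{2}
$$

The family $(\chi_\lambda)_{\lambda\ge1}$ is bounded in the Schwartz space, and $\chi_\lambda\to\chi$ uniformly as $\lambda\to\infty$. In particular, with $K=k+5+d/2$, there is $C_1$ such that $|\chi_\lambda(z)|\le C_1\min(1,|z|^{-K})$ for all $\lambda\ge1$.

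Let $\eta:=\min_\theta\max(|\cos\theta|,|\cos8\theta|)$. This is positive, since $\cos\theta=0$ implies $\cos8\theta=1$. Choose an integer $q\ge1$ with $C_12^{2-q}\le\eta/4$. Choose $\varrho_0>2\sqrt d+2$ such that $\|\chi_\lambda-\chi\|_\infty\le\eta/4$ for $\lambda\ge\varrho_0$. For $0\le l<2q$, put $\varrho_l=8^l\varrho_0$ and

$$
R_l(z):=\chi\Big(\frac z{\varrho_l}\Big)\sum_{\substack{j\ge1\\ j\equiv\lfloor l/2\rfloor\bmod q}}j^{-2}\,2^{-(k+2)j}\cos\Big(\frac{2^{j-1}|z|^2}{\varrho_l}-\frac{\pi d}4\Big).
$$

As a function of $|z|^2$, the series converges in $C^{k+2}$. The support of $R_l$ lies in $\{\varrho_l/2\le|z|\le3\varrho_l\}$, which gives property 1.

For even functions, $\mathcal F$ commutes with taking real parts. By (2), with $\lambda_j=2^{j-1}\varrho_l$, the $j$-th term of $R_l$ has Fourier transform

$$
(2\pi\varrho_l)^{d/2}\,\beta_j\operatorname{Re}\Big[e^{-\mathrm i\varrho_l|\omega|^2/2^{j+1}}\chi_{\lambda_j}(2^{-j}\omega)\Big].
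$$

Let $2^j\le|\omega|\le2^{j+1}$ and $j\equiv\lfloor l/2\rfloor \bmod q$. For $h\ge1$ we have $\beta_{j+h}\le2^{-h}\beta_j$. For $1\le h<j$ we have $\beta_{j-h}\le2^{(K-1)h}\beta_j$ and $|2^{h-j}\omega|\ge2^h$. So the terms of index $j\pm h$ have modulus at most $(2\pi\varrho_l)^{d/2}C_12^{-h}\beta_j$. Only $h\ge q$ occurs, and $\chi(2^{-j}\omega)=1$. Therefore

$$
\bigg|\frac{\mathcal FR_l(\omega)}{(2\pi\varrho_l)^{d/2}\beta_j}-\cos\frac{\varrho_l|\omega|^2}{2^{j+1}}\bigg|\le\frac\eta2 .
$$

For each $j$, this applies to two consecutive values of $l$, whose radii have ratio $8$. One of the two cosines has modulus at least $\eta$, which proves property 2. ∎

### 2.3 Proof of Theorem 2

Choose $Z\ge7$ so large that $X_1$ contains all the sets $\operatorname{supp}R_l+\sqrt d\,\mathbb B$. Apply Lemma 3 to a small positive multiple $r$ of $\sum_lr_l$.

Let $\mu$ be the uniform law on $[-1,1]^d$, and let $\nu=\sum_{i=1}^Np_i\delta_{u_i}$ be the quantized law of $\boldsymbol u$. An atom outside the cube makes stage 2 infeasible for some $x\in X_1$, so that $\mathrm{err}=\infty$. We may thus assume that $\nu$ is carried by the cube. Put

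$$
e(x):=\int\hat V_2(x,u)\,d(\mu-\nu)(u),\qquad e_l(x):=\int R_l(x+u)\,d(\mu-\nu)(u).
$$

Replacing $V_3$ by $\check V_3$ changes each second-stage value by at most $\mathrm{err}$. Hence $|e|\le2\,\mathrm{err}$ on $X_1$.

By Lemma 3, $e$ is a polynomial of degree at most 4 minus a fixed positive multiple of $\sum_le_l$. The $e_l$ vanish on $\mathbb B$, so this polynomial is bounded by $2\,\mathrm{err}$ on $\mathbb B$. By equivalence of norms, it is bounded by $C\,\mathrm{err}$ on $X_1$. It follows that $|\sum_le_l|\le C\,\mathrm{err}$.

The $e_l$ have disjoint supports in $X_1$. Plancherel's theorem and Lemma 4 give, for every $J\ge1$,

$$
C\,\mathrm{err}^2\ \ge\ \sum_l\|e_l\|_{L^2}^2\ \ge\ c\,\beta_J^2\int_{2\le|\omega|\le2^{J+1}}|\mathcal F\mu-\mathcal F\nu|^2\,d\omega. \tag{3}
$$

Let $w(\omega)=\prod_{i=1}^d(1-\sqrt d\,2^{-J}|\omega_i|)_+$. This function lies between $0$ and $1$, vanishes outside $2^J\mathbb B$, and has a nonnegative Fourier transform. Therefore

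$$
\int_{|\omega|\le2^{J}}|\mathcal F\nu|^2\ \ge\ \sum_{i,i'}p_ip_{i'}\,\mathcal Fw(u_i-u_{i'})\ \ge\ \mathcal Fw(0)\sum_ip_i^2\ \ge\ \frac{c\,2^{Jd}}N .
$$

Since $|\mathcal F\nu|\le1$ and $\mathcal F\mu\in L^2$, the integral in (3) is at least $c\,2^{Jd}/N-C$. Take the least $J\ge1$ for which this is at least $1$. Then $2^J\le CN^{1/d}$, and (3) yields

$$
\mathrm{err}\ge c\beta_J\ge c\,N^{-\frac12-\frac{k+2}d}(\log N)^{-2}.\qquad∎
$$

## 3 Universal Hessian cones

### 3.1 Definition and stability

**Definition 5.** For a finite set $\mathcal D\subset\mathbb R^d$, let

$$
\mathcal K(\mathcal D):=\Big\{\sum_{a\in\mathcal D}\mu_a\,aa^\top\ \Big|\ \mu_a\ge0\Big\}.
$$

We denote by $\mathcal C(\mathcal D)$ the set of convex functions $f:\mathbb R^d\to\mathbb R$ such that $\nabla^2(\phi*f)$ takes its values in $\mathcal K(\mathcal D)$ for every nonnegative $\phi\in C_c^\infty(\mathbb R^d)$.

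The cone $\mathcal K(\mathcal D)$ is closed and convex. So for a $C^2$ function the condition is simply $\nabla^2f(x)\in\mathcal K(\mathcal D)$ for all $x$. For a polyhedral function, it says that each wall between two regions of affinity is normal to a vector of $\mathcal D$. The definition retains the directions of the walls of a complex and forgets their positions.

**Lemma 6.**

1. *$\mathcal C(\mathcal D)$ contains the affine functions. It is stable under nonnegative combinations, translations, and finite-valued pointwise limits. It contains the expectation of any random member whose supremum norm on each ball is integrable.*
2. *If $f\in\mathcal C(\mathcal D)$ and $M$ is linear, then $f\circ M\in\mathcal C(M^\top\mathcal D)$. In particular, $x\mapsto(a^\top x-b)_+$ belongs to $\mathcal C(\{a\})$.*
3. *For each finite $\mathcal D\subset\mathbb R^d\times\mathbb R^p$, there is a finite $\mathcal D'\subset\mathbb R^d$ with the following property. If $g\in\mathcal C(\mathcal D)$ and $f:=\inf_yg(\cdot,y)$ is finite everywhere, then $f\in\mathcal C(\mathcal D')$.*

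*Proof.* Statement 1 follows from $\nabla^2(\phi*f)=(\nabla^2\phi)*f$, Fubini's theorem, and the fact that pointwise convergence of finite convex functions is locally uniform. Statement 2 is the chain rule when $f$ is smooth. It follows in general by mollification.

For statement 3, it suffices to eliminate one variable at a time, so let $p=1$. Add $(0,1)$ to $\mathcal D$, and write $\mathcal D=\{(a_i,\alpha_i)\}_i$. Let $g_\epsilon=\phi_\epsilon*g+\epsilon y^2$, where $\phi_\epsilon$ is an even mollifier, and let $f_\epsilon=\min_yg_\epsilon(\cdot,y)$. Since $g_\epsilon\ge g$ and $g_\epsilon\to g$ pointwise, we have $f_\epsilon\to f$ pointwise.

By the implicit function theorem, $f_\epsilon$ is smooth. Its Hessian is the Schur complement of the Hessian of $g_\epsilon$ at the minimizer. Write the latter as $\sum_i\mu_i(a_i,\alpha_i)(a_i,\alpha_i)^\top$ with $\mu_i\ge0$, and put $\sigma=\sum_i\mu_i\alpha_i^2>0$. Lagrange's identity gives

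$$
\begin{aligned}
\nabla^2f_\epsilon&=\sum_i\mu_ia_ia_i^\top-\frac1\sigma\Big(\sum_i\mu_i\alpha_ia_i\Big)\Big(\sum_i\mu_i\alpha_ia_i\Big)^{\!\top}\\
&=\frac1\sigma\sum_{i<j}\mu_i\mu_j\,(\alpha_ia_j-\alpha_ja_i)(\alpha_ia_j-\alpha_ja_i)^\top .
\end{aligned}
$$

Take $\mathcal D'=\{\alpha_ia_j-\alpha_ja_i\}_{i,j}$ and let $\epsilon\to0$. ∎

### 3.2 The cones of an MSLP

Fix a linear map $\Pi_t:\mathbb R^{n_{t-1}}\to\mathbb R^{d_t}$ such that $\Pi_t^\top\Pi_t$ is the orthogonal projection onto the span of the rows of the matrices $B$ in $\mathcal M_t$. Then $\|\Pi_t\|\le1$, and $B=B\Pi_t^\top\Pi_t$ for each such $B$.

**Theorem 7 (Universal Hessian cones).** *There are finite sets $\mathcal D_t\subset\mathbb R^{d_t}$ and a constant $C$, depending only on $\mathcal M_2,\dots,\mathcal M_T$, with the following property. Under Assumption A, for $2\le t\le T$ and $\xi=(c,A,B,b)\in\Xi_t$, there is a $C(|c|+L)$-Lipschitz function $f_{t,\xi}\in\mathcal C(\mathcal D_t)$ such that*

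$$
\hat V_t(x,\xi)=f_{t,\xi}(\Pi_tx)\qquad\text{for all }x\in X_{t-1}.
$$

*For each $s$, the map $\xi\mapsto f_{t,\xi}(s)$ is Borel and integrable. The function $W_t:=\mathbb E f_{t,\boldsymbol\xi_t}$ belongs to $\mathcal C(\mathcal D_t)$, and $V_t=W_t\circ\Pi_t$ on $X_{t-1}$.*

*Proof.* We use backward induction, starting from $W_{T+1}=0$ and $\Pi_{T+1}=0$. Suppose that the statement holds at $t+1$, so that $W_{t+1}$ has a Lipschitz constant $L_{t+1}\le CL$.

By Hoffman's bound [8], there is $h_t$, depending only on $\mathcal M_t$, such that

$$
\operatorname{dist}\big(y,P_t(x,\xi)\big)\le h_t\,\|(Ay+Bx-b)_+\|_1
$$

whenever $P_t(x,\xi)\ne\emptyset$. Define

$$
f_{t,\xi}(s):=\inf_{y\in\mathbb R^{n_t}}\Big\{c^\top y+W_{t+1}(\Pi_{t+1}y)+h_t(|c|+L_{t+1})\,\big\|(Ay+B\Pi_t^\top s-b)_+\big\|_1\Big\}. \tag{4}
$$

Let $s=\Pi_tx$ with $x\in X_{t-1}$. Projecting $y$ onto $P_t(x,\xi)$ does not increase the expression in braces. Since $P_t(x,\xi)\subset X_t$, the induction hypothesis gives $f_{t,\xi}(\Pi_tx)=\hat V_t(x,\xi)$.

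The expression in braces is $C(|c|+L)$-Lipschitz in $s$, uniformly in $y$. So $f_{t,\xi}$ is finite everywhere and has the same Lipschitz constant. It is Borel in $\xi$ because the infimum can be restricted to rational $y$. It is integrable at $s=\Pi_tx$ because $X_t$ is bounded, and hence at every $s$.

By Lemma 6, the expression in braces belongs to $\mathcal C(\mathcal E_t)$ as a function of $(s,y)$. Here $\mathcal E_t$ consists of the vectors $(0,\Pi_{t+1}^\top a)$ for $a\in\mathcal D_{t+1}$, and of the rows of the matrices $[\,B\Pi_t^\top\ \ A\,]$ for $(A,B)\in\mathcal M_t$. Statement 3 of Lemma 6 provides $\mathcal D_t$, and statement 1 gives $W_t\in\mathcal C(\mathcal D_t)$. ∎

## 4 Uniform quantization of one stage

Fix $d\ge2$ and a finite set $\mathcal D\subset\mathbb R^d$. Enlarging it, we assume that it contains the canonical basis. Constants in this section depend only on $\mathcal D$.

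**Theorem 8.** *Let $(f_\xi)_{\xi\in\Xi}$ be a measurable family in $\mathcal C(\mathcal D)$, where $f_\xi$ is $\ell(\xi)$-Lipschitz and $\ell>0$. Let $\boldsymbol\xi$ be a random element of $\Xi$ such that $\ell(\boldsymbol\xi)$ and $f_{\boldsymbol\xi}(0)$ are integrable. For every $N\ge2$ and every ball $X$ of radius $\rho$, there are $\xi^1,\dots,\xi^N\in\Xi$ and probabilities $p_1,\dots,p_N$ such that*

$$
\sup_{x\in X}\Big|\mathbb Ef_{\boldsymbol\xi}(x)-\sum_{i=1}^Np_if_{\xi^i}(x)\Big|\le C\rho\,\mathbb E[\ell(\boldsymbol\xi)]\,N^{-\frac12-\frac2d}(\log N)^{d+5}.
$$

We shall show that the random variables $f_{\boldsymbol\xi}(x)$, $x\in X$, all lie close to one subspace of small dimension. The quantization will integrate this subspace exactly.

### 4.1 A reverse Hadamard inequality

For every basis of $\mathbb R^d$ contained in $\mathcal D$, take the dual basis and normalize its vectors. Let $v_1,\dots,v_m$ be all the unit vectors obtained in this way. They span $\mathbb R^d$. The next lemma says that these finitely many directions detect a small determinant, at every anisotropic scale.

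**Lemma 9.** *For all $H\in\mathcal K(\mathcal D)$ and $s_1,\dots,s_m>0$,*

$$
\Big(\min_is_i\,v_i^\top Hv_i\Big)^d\le|\mathcal D|^d\,\det H\,\det\Big(\sum_is_iv_iv_i^\top\Big).
$$

*Proof.* By continuity, assume that $H=\sum_a\mu_aaa^\top$ with all $\mu_a>0$. Choose a basis $a_1,\dots,a_d$ in $\mathcal D$ that maximizes $|\det(\sqrt{\mu_{a_1}}a_1,\dots,\sqrt{\mu_{a_d}}a_d)|$. Let $u_1,\dots,u_d$ be the dual basis, and write $v_{i_l}=u_l/|u_l|$.

By Cramer's rule and maximality, $\mu_a(a^\top u_l)^2\le\mu_{a_l}$ for all $a\in\mathcal D$. Hence $u_l^\top Hu_l\le|\mathcal D|\mu_{a_l}$, and the left-hand side is at most $|\mathcal D|^d\prod_ls_{i_l}\mu_{a_l}/|u_l|^2$. On the other hand,

$$
\det H\ge\det(a_1,\dots,a_d)^2\prod_l\mu_{a_l},\qquad
\det\Big(\sum_is_iv_iv_i^\top\Big)\ge\det(u_1,\dots,u_d)^2\prod_l\frac{s_{i_l}}{|u_l|^2}.
$$

The determinants of two dual bases have product $1$. ∎

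### 4.2 Decomposition along the test directions

For a Lipschitz function $f$, let $G_i^sf(x):=\mathbb Ef(x+\sqrt s\,\boldsymbol\zeta v_i)$, where $\boldsymbol\zeta$ is a standard normal variable. These operators commute. The product $\prod_iG_i^{t_i}$ is convolution with the centred Gaussian $\gamma_{\Gamma'}$ of covariance $\Gamma'=\sum_it_iv_iv_i^\top$.

Fix an integer $J\ge1$. Put $\Delta_{i,0}=G_i^1$, and $\Delta_{i,j}=G_i^{4^{-j}}-G_i^{4^{1-j}}$ for $j\ge1$. Then

$$
\prod_{i=1}^mG_i^{4^{-J}}=\sum_{j\in\{0,\dots,J\}^m}\ \prod_{i=1}^m\Delta_{i,j_i}.
$$

We group these terms into $O(J^d)$ blocks. Given $j$, order the indices $i$ by increasing lexicographic value of $(j_i,i)$, and extract a basis $(v_l)_{l\in I}$ greedily. A given basis is the greedy one exactly when each $v_i$, $i\notin I$, is a combination of the basis vectors that precede it.

Fix $I$ and $(j_l)_{l\in I}$. By this characterization, the corresponding multi-indices form an integer box $\prod_i[\tau_i,\tau_i']$, where:

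- for $i\in I$, we have $\tau_i=\tau_i'=j_i$;
- for $i\notin I$, we have $\tau_i'=J$ and $\tau_i=\max_l(j_l+\mathbb 1_{l>i})$, the maximum being over the $l\in I$ that occur in the expansion of $v_i$.

Summing over a nonempty box gives the *block*

$$
U=\prod_{i=1}^m\Big(G_i^{4^{-\tau_i'}}-\mathbb 1_{\tau_i\ge1}\,G_i^{4^{1-\tau_i}}\Big). \tag{5}
$$

There are at most $CJ^d$ blocks, and every 1-Lipschitz function $f$ satisfies

$$
\Big\|f-\sum_UUf\Big\|_\infty\le\sqrt m\,2^{-J}. \tag{6}
$$

For a block $U$, put $s_i=4^{-\tau_i}$ and $\Gamma=\sum_{l\in I}s_lv_lv_l^\top$, so that $0\prec\Gamma\preceq d\,\mathrm{Id}$. We have $s_i\le s_l$ whenever $v_l$ occurs in the expansion of $v_i$. By the Cauchy–Schwarz inequality, there is therefore $\beta\ge1$, depending only on $\mathcal D$, such that

$$
\Gamma\preceq\sum_it_iv_iv_i^\top\preceq\beta\,\Gamma\qquad\text{whenever }4^{-\tau_i'}\le t_i\le4s_i\text{ for all }i. \tag{7}
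$$

Tile $\mathbb R^d$ by the cells $\Gamma^{1/2}(z+[0,1)^d)$, $z\in\mathbb Z^d$. They have volume $\omega_U:=(\det\Gamma)^{1/2}$ and diameter at most $d$. Let $\mathcal Q_U$ be the set of cells that meet $\mathbb B$. These cells lie in $(d+1)\mathbb B$, so

$$
|\mathcal Q_U|\le C/\omega_U. \tag{8}
$$

**Proposition 10.** *Let $f\in\mathcal C(\mathcal D)$ be 1-Lipschitz, with $f(0)=0$. For every block $U$,*

$$
\sum_{Q\in\mathcal Q_U}\ \sup_Q|Uf|^d\le C\,\omega_U. \tag{9}
$$

*Moreover, on each $Q\in\mathcal Q_U$, the function $Uf$ is uniformly within $C2^{-J}$ of a polynomial of degree at most $J$.*

*Proof.* Let $\bar f=\gamma_{2\beta\Gamma}*f$ and $H=\mathrm{Id}+\nabla^2\bar f$. By Lemma 6, $H$ takes its values in $\mathcal K(\mathcal D)$.

*Step 1: one bound for each direction.* We claim that

$$
|Uf(x)|\le C\,s_i\,v_i^\top H(x')v_i\qquad\text{for all }i\le m,\quad Q\in\mathcal Q_U,\quad x,x'\in Q. \tag{10}
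$$

Expanding (5) writes $Uf$ as a signed sum of at most $2^m$ functions $\gamma_{\Gamma'}*f$, with $\Gamma\preceq\Gamma'\preceq\beta\Gamma$. In particular, $|Uf|\le C$ on $(d+1)\mathbb B$. This proves (10) when $\tau_i=0$, because then $s_i=1$ and $v_i^\top Hv_i\ge1$.

When $\tau_i\ge1$, the heat equation expresses the $i$-th factor of (5) as

$$
-\frac12\int_{4^{-\tau_i'}}^{4s_i}\partial_{v_i}^2G_i^t\,dt .
$$

By convexity, $\partial_{v_i}^2f$ is a nonnegative measure. Expanding the other factors and using (7), we get

$$
|Uf(x)|\le Cs_i\sup_{\Gamma\preceq\Gamma'\preceq\beta\Gamma}\big(\gamma_{\Gamma'}*\partial_{v_i}^2f\big)(x).
$$

Write $|z|_\Gamma=|\Gamma^{-1/2}z|$. For every $u$, we have $|x'-u|_\Gamma^2\le2|x-u|_\Gamma^2+2d$. Hence

$$
\gamma_{\Gamma'}(x-u)\le\frac C{\omega_U}\,e^{-|x-u|_\Gamma^2/(2\beta)}\le C\,\gamma_{2\beta\Gamma}(x'-u).
$$

Integrating against $\partial_{v_i}^2f$ proves (10).

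*Step 2: the Monge–Ampère estimate.* Take the minimum over $i$ in (10). Lemma 9 and (7) give

$$
\sup_Q|Uf|^d\le C\,\omega_U^2\det H(x')\qquad\text{for all }x'\in Q.
$$

Averaging over $x'\in Q$ and summing over the cells yields

$$
\sum_{Q\in\mathcal Q_U}\sup_Q|Uf|^d\le C\,\omega_U\int_{(d+1)\mathbb B}\det H.
$$

The map $x\mapsto x+\nabla\bar f(x)$ is injective and has Jacobian matrix $H$. It sends $(d+1)\mathbb B$ into $(d+2)\mathbb B$. So the integral is at most the volume of $(d+2)\mathbb B$, which proves (9).

*Step 3: polynomial approximation.* All the covariances in the expansion of $Uf$ dominate $\Gamma$. Thus $Uf=\gamma_\Gamma*g$ for a $2^m$-Lipschitz function $g$. In the affine coordinates in which $Q=[0,1)^d$, this is the convolution of a $C$-Lipschitz function with the standard Gaussian.

Its directional derivatives of order $J+1$ are bounded by $C\,\mathbb E|\mathrm{He}_J(\boldsymbol\zeta)|\le C\sqrt{J!}$, where $\mathrm{He}_J$ is the Hermite polynomial. The Taylor polynomial of degree $J$ at the origin therefore has error at most

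$$
C\sqrt{J!}\;\frac{d^{(J+1)/2}}{(J+1)!}\le C2^{-J}\qquad\text{on }Q.\qquad∎
$$

### 4.3 A subspace that serves all states

**Proposition 11.** *Let $g_1,\dots,g_M\in\mathcal C(\mathcal D)$ be 1-Lipschitz, and let $q_1,\dots,q_M>0$ sum to $1$. Equip $\mathbb R^M$ with the norm $\|z\|_q=(\sum_iq_iz_i^2)^{1/2}$, and put $g(x)=(g_i(x))_{i\le M}$. For every real $k\ge2$, there is a subspace $E\subset\mathbb R^M$ such that*

$$
\dim E\le Ck(\log k)^{2d},\qquad\sup_{x\in\mathbb B}\operatorname{dist}_q\big(g(x),E\big)\le Ck^{-2/d}(\log k)^d .
$$

*Proof.* By including $g(0)$ in $E$, we may assume that $g(0)=0$. Let $J=\lceil\log_2k\rceil$, so that $2^{-J}\le k^{-2/d}$. For a block $U$ and a cell $Q\in\mathcal Q_U$, set

$$
e_{U,Q}:=\Big(\sum_iq_i\sup_Q|Ug_i|^2\Big)^{1/2}.
$$

Since $d\ge2$, Jensen's inequality and (9) give $\sum_Qe_{U,Q}^d\le C\omega_U$.

Call $Q$ *heavy* if $e_{U,Q}>k^{-2/d}$. By the last inequality and (8), the number of heavy cells of $U$ is at most

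$$
C\min\big(\omega_Uk^2,\ 1/\omega_U\big)\le Ck .
$$

On each heavy cell, approximate every $Ug_i$ by the polynomial of Proposition 10. This gives a polynomial with at most $(J+1)^d$ coefficients, each a vector of $\mathbb R^M$. Let $E$ be spanned by these vectors, over all blocks and all heavy cells. Then $\dim E\le CkJ^{2d}$.

Let $x\in\mathbb B$, and let $U$ be a block. If the cell containing $x$ is heavy, then $Ug(x)$ is within $C2^{-J}$ of $E$. Otherwise $\|Ug(x)\|_q\le k^{-2/d}$. Summing over the $O(J^d)$ blocks and using (6) gives the result. ∎

### 4.4 Removing atoms

We use the partial colouring theorem of Lovett and Meka [9] in the following form. It follows from their statement by letting the tolerance tend to zero.

**Lemma 12.** *Let $w_1,\dots,w_K\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_K\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le n/16$. There is $z\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that $|w_j^\top z|\le\lambda_j|w_j|$ for all $j$.*

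*Proof of Theorem 8.* By translation and scaling, assume that $X=\mathbb B$. Write $\delta(M)=M^{-1/2-2/d}(\log M)^{d+5}$.

*Step 1: reduction to finite support.* Almost surely, the empirical means of $f_{\boldsymbol\xi}$ converge at all rational points. By convexity they converge uniformly on $\mathbb B$. The empirical means of $\ell(\boldsymbol\xi)$ converge too. It therefore suffices to treat a law with finitely many atoms, with a constant independent of their number.

Denote the probabilities, functions and Lipschitz constants by $p_i>0$, $f_i$ and $\ell_i$, for $i\le M$. Normalize so that $\sum_ip_i\ell_i=1$. Put $q_i=p_i\ell_i$ and $g_i=f_i/\ell_i$, so that $\sum_ip_if_i=\sum_iq_ig_i$.

*Step 2: removing one eighth of the atoms.* Assume that $M\ge M_0$, a large constant. Apply Proposition 11 with $k=cM/(\log M)^{2d}$, where $c$ is small enough that $\dim E+2\le M/64$. For $x\in\mathbb B$, this gives $g(x)\in E+r(x)$ with

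$$
\|r(x)\|_q\le CM^{-2/d}(\log M)^{d+4}.
$$

Let $I$ index the $\lceil M/2\rceil$ smallest weights $q_i$, so that $q_i\le2/M$ on $I$. Let $\mathcal N$ be an $M^{-2}$-net of $\mathbb B$ with at most $(3M^2)^d$ points. Apply Lemma 12 in $\mathbb R^I$ to the following vectors:

- with threshold $0$, the vectors $(p_i)$, $(q_i)$, and $(q_ie_i)$ for $e$ in a basis of $E$;
- with threshold $C\sqrt{\log M}$, the vectors $(q_ir_i(x))$ for $x\in\mathcal N$.

The first family contributes at most $M/64$ to the sum in the lemma, and the second at most $1$ if $C$ is large enough. So the hypothesis holds.

Extend the resulting $z$ by zero outside $I$. Replacing $z$ by $-z$ if needed, at least $M/8$ coordinates equal $-1$. The numbers $p_i'=p_i(1+z_i)$ are then probabilities, at most $7M/8$ of them are nonzero, and $\sum_ip_i'\ell_i=1$. For $x\in\mathcal N$,

$$
\Big|\sum_i(p_i'-p_i)f_i(x)\Big|=\Big|\sum_{i\in I}z_iq_ir_i(x)\Big|\le C\sqrt{\frac{\log M}M}\,\|r(x)\|_q\le C\delta(M).
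$$

The function on the left is 1-Lipschitz, and $M^{-2}\le C\delta(M)$. So the bound $C\delta(M)$ holds on all of $\mathbb B$.

*Step 3: iteration.* If $N\ge M_0$, repeat Step 2 until at most $N$ atoms remain. The sizes to which it is applied exceed $N$ and decrease by a factor of at least $8/7$. Since $\delta(\theta N)\le C\theta^{-1/2}\delta(N)$ for $\theta\ge1$, the errors sum to at most $C\delta(N)$.

If $2\le N<M_0$, minimize $\sum_ip_i'\ell_i$ over the probability vectors $p'$ with $\sum_ip_i'f_i(0)=\sum_ip_if_i(0)$. A basic optimal solution has at most two atoms. Its error on $\mathbb B$ is at most $2\le C\delta(N)$. ∎

## 5 Uniform quantization of the multistage problem

### 5.1 Independent stages

*Proof of Theorem 1.* The set $\Pi_tX_{t-1}$ lies in a ball of radius $\rho$. Apply Theorem 8 to the family $(f_{t,\xi})_{\xi\in\Xi_t}$ of Theorem 7, with $\ell(\xi)=C(|c|+L)$. We obtain $\check{\boldsymbol\xi}_t$, with at most $N_t$ atoms in $\Xi_t$, such that

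$$
\sup_{x\in X_{t-1}}\big|V_t(x)-\mathbb E\hat V_t(x,\check{\boldsymbol\xi}_t)\big|\le\varepsilon_t:=CL\rho\,N_t^{-\frac12-\frac2{d_t}}(\log N_t)^{d_t+5}.
$$

For $x\in X_{t-1}$ and each atom $\xi$, the set $P_t(x,\xi)$ is nonempty and contained in $X_t$. Replacing $V_{t+1}$ by $\check V_{t+1}$ thus changes $\hat V_t(x,\xi)$ by at most $\sup_{X_t}|V_{t+1}-\check V_{t+1}|$. Hence

$$
\sup_{X_{t-1}}|V_t-\check V_t|\le\varepsilon_t+\sup_{X_t}|V_{t+1}-\check V_{t+1}|, \tag{11}
$$

and (1) follows by backward induction. ∎

### 5.2 Extension to dependent noises

Now let the law of $\boldsymbol\xi_t$ given the history $h=(\xi_1,\dots,\xi_{t-1})$ be a Borel kernel $\mathbb P_t(\cdot\mid h)$ carried by $\Xi_t$. The cost-to-go functions become

$$
V_t(x\mid h)=\int\min_{y\in P_t(x,\xi)}\big\{c^\top y+V_{t+1}(y\mid h,\xi)\big\}\ \mathbb P_t(d\xi\mid h).
$$

**Theorem 13.** *Suppose that Assumption A holds, with its second condition strengthened to $\int|c|\,\mathbb P_t(d\xi\mid h)\le L$ for all $h$. For all $N_2,\dots,N_T\ge2$, there is a scenario tree with the following properties.*

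- *Each node $h$ of stage $t-1$ has at most $N_t$ children $(h,\xi)$, with $\xi\in\Xi_t$.*
- *At every such node, the cost-to-go function of the tree differs from $V_t(\cdot\mid h)$ on $X_{t-1}$ by at most the right-hand side of (1).*

*Proof.* In (4), replace $W_{t+1}$ by $W_{t+1}(\cdot\mid h,\xi)$, and define $W_t(\cdot\mid h)$ by integration against $\mathbb P_t(\cdot\mid h)$. The induction of Theorem 7 goes through with the same sets $\mathcal D_t$ and the same Lipschitz bounds. Countable infima and integration against Borel kernels preserve joint measurability. The functions $V_t(\cdot\mid h)$ are bounded on $X_{t-1}$ uniformly in $h$, which gives integrability.

Build the tree from the root. At a node $h$, apply Theorem 8 under $\mathbb P_t(\cdot\mid h)$ to choose its children and their probabilities. Inequality (11) then holds at $h$, with its last term replaced by the maximum over the children of $h$. Backward induction on the tree concludes the proof. ∎

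## 6 Conclusion and perspectives

Continuous right-hand sides destroy the chamber complex, but the directions of its walls survive as a polyhedral cone of Hessians. Under Assumption A, this cone yields the worst-case cost of uniform quantization: $\varepsilon^{-2d/(d+4)}$ scenarios, up to logarithms, at a stage entered by $d\ge2$ state variables.

Three questions remain open.

- The logarithmic factors in Theorems 1 and 2 do not match.
- The example of Theorem 2 passes one extra variable to its last stage. If all state dimensions are bounded by the same $d\ge3$, our results place the optimal exponent between $\frac12+\frac2d$ and $\frac12+\frac2{d-1}$.
- The sets $\mathcal D_t$ may grow rapidly as $t$ decreases. It would be useful to identify the matrices for which they can be chosen independently of the horizon.
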